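# On the Oracle Property in the Partially Linear Single-Index Errors-in-Variables Model: Counterexamples and a Short Proof of a Restricted Version

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- Wang and Zhang state an oracle theorem for a SCAD-penalized SIMEX estimator in the partially linear single-index model with errors in all covariates. We show that the theorem is false as stated, when its extrapolation condition is read as saying that the exact extrapolation function is used. In one example with normal errors, the stated limiting covariance matrix has a negative eigenvalue. In a second, the criterion has no consistent local minimizer even if the SIMEX step attains its target. In a third, no estimator of the linear coefficient is root-$n$ consistent throughout the model. We then give a short proof of a restricted version, in which an affine fit replaces the local smoother. Under moment conditions, a nonsingular design and nonzero correlation between link and index, this estimator has the oracle property if and only if the nonlinear part of the link is uncorrelated with the covariates.

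**Keywords:**

- *single-index model; measurement error; SCAD; oracle property; counterexample*

**AMS Subject Classification:**

- 62G08, 62G20, 62J07.

## 1. INTRODUCTION

A partially linear single-index regression lets one group of covariates act linearly and another act through an unknown function of a single projection:

$$Y=g(X^\top\theta_0)+Z^\top\beta_0+\varepsilon. \tag{1.1}$$

Here $X\in\mathbb R^p$, $Z\in\mathbb R^q$, $E(\varepsilon\mid X,Z)=0$ and $E(\varepsilon^2\mid X,Z)=\sigma^2$. The vector $\theta_0$ has unit length and a positive first nonzero entry. Estimation in this model was developed by Carroll et al (1997), Yu and Ruppert (2002) and Liang et al (2010), among others.

Suppose that the covariates are seen only through

$$W=X+U,\qquad T=Z+V. \tag{1.2}$$

The errors $U$ and $V$ are centred, uncorrelated with each other and jointly independent of $(X,Z,Y)$. Their covariance matrices $\Sigma_u$ and $\Sigma_v$ are known. Liang et al (1999) and Liang and Wang (2005) corrected for errors in the linear part. For errors in the index, Yang et al (2019) and Lin et al (2022) used the simulation-extrapolation (SIMEX) method of Cook and Stefanski (1994).

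The SCAD penalty of Fan and Li (2001) was brought to measurement error models by Liang and Li (2009) and Ma and Li (2010). Wang and Zhang (n.d.), below WZ, combine it with SIMEX in (1.1)–(1.2). Their main result, Theorem 2.2, asserts that a root-$n$ consistent local minimizer of their criterion is sparse and asymptotically normal with a specified covariance.

Our aim was a simpler proof of that theorem at full strength. **We do not give one, because the statement is false.** Our Theorem 2.1 refutes it, under the reading of its extrapolation condition explained in Section 2.2. Theorems 2.2 and 2.3 show that a new covariance formula would not repair it, and neither would a new estimator computed from the data.

What we prove instead is Theorem 2.4. It keeps the unknown link, the errors in all covariates, the form of the criterion and the full range of tuning parameters. It changes the smoother to an affine fit, and its hypotheses include a link correlated with the index and a restriction on how the link and the design interact. The proof uses one central limit theorem, the delta method and one inequality.

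The ingredients of that proof are known. Least squares recovers an index direction under a linearity condition on the design (Brillinger, 1983; Li and Duan, 1989). Carroll and Li (1992) extended this to mismeasured covariates, and theirs is the closest earlier result. Our treatment of the penalty combines the sparsity argument of Fan and Li (2001) with the exact identification of the oracle estimator in Kim et al (2008) and Fan et al (2014). We have not found the counterexamples in the literature. The methods behind them are credited after their statements.

Section 2 defines the estimators and states the results. Section 3 concerns computation, Section 4 examines the simulation design of WZ, and Section 5 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY AND ASYMPTOTIC PROPERTIES

### 2.1. Methods

We observe $n$ independent copies $(W_i,T_i,Y_i)$, with $p$ and $q$ fixed. Given estimates $\hat g$ and $\hat g'$ of the link and its slope, both depending on $(\theta,\beta)$, WZ minimize

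$$\mathcal L(\theta,\beta)=Q(\theta,\beta)+n\sum_{j=1}^p p_{\lambda_1}(|\theta^{(j)}|)+n\sum_{k=1}^q p_{\lambda_2}(|\beta^{(k)}|), \tag{2.1}$$

where superscripts denote coordinates and

$$Q(\theta,\beta)=\sum_{i=1}^n\Big[\{Y_i-\hat g(W_i^\top\theta)-T_i^\top\beta\}^2-\hat g'(W_i^\top\theta)^2\,\theta^\top\Sigma_u\theta-\beta^\top\Sigma_v\beta\Big]. \tag{2.2}$$

We need three properties of the SCAD function $p_\lambda$. It is $\lambda$-Lipschitz, it equals $\lambda x$ on $[0,\lambda]$, and it is constant on $[a\lambda,\infty)$, where $a=3.7$.

**The fit of WZ.** Independent $N(0,\omega\Sigma_u)$ noise is added to each $W_i$, and $Y_i-T_i^\top\beta$ is smoothed against the perturbed index by local linear regression. The fitted level and slope are averaged over simulations and extrapolated to $\omega=-1$, giving $\hat g$ and $\hat g'$. One display in WZ adds $x\hat g'(x)$ to $\hat g(x)$. We follow their algorithm, which omits this term. Of our counterexamples, only Theorem 2.2 depends on this choice.

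**The affine fit.** Use constant kernel weights, and average the sum of squares over the added noise before minimizing, as in Song et al (2021). This gives

$$\sum_{i=1}^n(Y_i-T_i^\top\beta-a_0-cW_i^\top\theta)^2+n\omega c^2\theta^\top\Sigma_u\theta ,$$

in which we may set $\omega=-1$ directly. With $(\hat a_0,\hat c)$ the minimizer, put $\hat g(x)=\hat a_0+\hat cx$ and $\hat g'=\hat c$.

Write $D=(X^\top,Z^\top)^\top$, $D^*=(W^\top,T^\top)^\top$ and $\Sigma_e=\operatorname{diag}(\Sigma_u,\Sigma_v)$. Using sample covariances with divisor $n$, let

$$\hat A=\widehat{\operatorname{Cov}}(D^*)-\Sigma_e,\qquad \hat b=\widehat{\operatorname{Cov}}(D^*,Y).$$

When $\hat A$ is positive definite, the affine fit is unique and (2.2) becomes

$$n^{-1}Q(\theta,\beta)=\widehat{\operatorname{Var}}(Y)+\min_c\{\gamma^\top\hat A\gamma-2\gamma^\top\hat b\},\qquad \gamma=(c\theta^\top,\beta^\top)^\top. \tag{2.3}$$

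### 2.2. Properties

Order the coordinates so that $\theta_0=(\theta_{10}^\top,0)^\top$ and $\beta_0=(\beta_{10}^\top,0)^\top$, where $\theta_{10}\in\mathbb R^s$ and $\beta_{10}\in\mathbb R^t$ have no zero entries. A subscript 1 (11 for matrices) selects these active coordinates, and a subscript 2 selects the others. Put $S=X^\top\theta_0$ and $x^{\otimes2}=xx^\top$. For a random vector $R$, let $\tilde R=R-E(R\mid W^\top\theta_0)$.

The hypotheses of WZ are as follows.

(C1) On its support, the density of the index is Lipschitz, twice continuously differentiable and bounded below by a positive constant.

(C2) $g''$ exists and is bounded and continuous.

(C3) The kernel is a symmetric Lipschitz density of bounded support.

(C4) The extrapolation is exact.

(C5) The bandwidth $h$ satisfies $nh^2/\log^2n\to\infty$ and $nh^8\to0$.

(C6) $E(\varepsilon^4\mid X,Z)$ is bounded.

(C7) $E\tilde X^{\otimes2}$ and $E\tilde Z^{\otimes2}$ are positive definite.

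(C8) $p_\lambda'(0+)/\lambda$ is bounded away from zero, as it is for SCAD.

Conditions (C3), (C5) and (C8) concern the procedure and can always be met. WZ do not make (C4) more precise. In our examples $U$ is normal. The population regression on the perturbed index is then analytic in $\omega>-1$, and it tends to the error-free regression as $\omega\downarrow-1$ at interior points of the support. An exact extrapolation function therefore exists, and we read (C4) as saying that it is used.

Reading (C4) as saying that this curve is a polynomial in $\omega$ would make the model degenerate. For a bounded index, the curve at the true parameter tends to $Eg(S)$ as $\omega\to\infty$. A polynomial with a finite limit is constant, so $g$ would be constant and $\theta_0$ unidentified.

The tuning parameters are required to satisfy

$$\lambda_j\to0,\qquad \sqrt n\,\lambda_j\to\infty\qquad(j=1,2). \tag{2.4}$$

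The penalty derivatives at the active coefficients then vanish for large $n$. Theorem 2.2(ii) of WZ thus asserts that a matrix multiple of $\sqrt n(\hat\theta_1-\theta_{10})$ converges in law to $N(0,\Omega_\theta)$, where

$$\begin{aligned}\Omega_\theta={}&\big\{E(\dot g\tilde X_1)^{\otimes2}-H\,E\tilde Z_1^{\otimes2}H^\top\big\}E\Delta_0^2+\sigma^2E(\dot gU_1)^{\otimes2}+\kappa^2E\{(U_1^{\otimes2}-\Sigma_{u11})\theta_{10}\}^{\otimes2}\\&+H\big[\sigma^2\Sigma_{v11}+E\{(V_1^{\otimes2}-\Sigma_{v11})\beta_{10}\}^{\otimes2}\big]H^\top.\end{aligned} \tag{2.5}$$

Here

$$\dot g=g'(W^\top\theta_0),\qquad H=E(\dot g\tilde W_1\tilde Z_1^\top)(E\tilde Z_1^{\otimes2})^{-1},\qquad \Delta_0=\varepsilon-g'(S)U^\top\theta_0-V^\top\beta_0,$$

and $\kappa=E\dot g^2$ is the population version of their average squared slope.

**Theorem 2.1.** *There is an identifiable model (1.1)–(1.2) with $p=2$, $q=1$, $g(x)=x$ and independent standard normal errors that satisfies (C1), (C2), (C6) and (C7), and for which $\Omega_\theta$ has a negative eigenvalue.*

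The asserted limit law therefore does not exist, however the minimizer is normalized or selected.

One invalid step is in display (0.12) of WZ. The central limit theorem is applied there to summands containing $\dot g\tilde W_1\Delta_0+\kappa\Sigma_{u11}\theta_{10}$. Since $\theta_{10}^\top\tilde W_1=0$, the component of each summand along $\theta_{10}$ is the constant $\kappa\theta_0^\top\Sigma_u\theta_0$, so the summands are not centred. Their next line replaces $\tilde W_1$ by $\tilde X_1+U_1$, which would require $E(U_1\mid W^\top\theta_0)=0$.

The next result shows that consistency fails as well.

**Theorem 2.2.** *Let $p=q=1$ and $\theta_0=\beta_0=1$. Let $X$ be uniform on $[-1,1]$ and $Z=g(X)+R$, where $g$ satisfies (C2) and is not affine on $[-1,1]$. Let $R,\varepsilon,V\sim N(0,1)$ and $U\sim N(0,\tau^2)$, $\tau>0$, be independent of each other and of $X$.*

*Let $G$ be any locally absolutely continuous function that equals $g$ on $[-1,1]$ and has $EG'(W)^2<\infty$. Suppose that $\hat g$ and $\hat g'$ are affine in $\beta$ and that, for each $\beta$,*

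$$\frac1n\sum_{i=1}^n\Big[\{\hat g(W_i)-(2-\beta)G(W_i)\}^2+\{\hat g'(W_i)-(2-\beta)G'(W_i)\}^2\Big]\xrightarrow{P}0. \tag{2.6}$$

*If $\lambda_2\to0$, there is a fixed open interval around $\beta_0$ that, with probability tending to one, contains no local minimizer of $\mathcal L(1,\cdot)$.*

In this model $E(Y-T\beta\mid X)=(2-\beta)g(X)$. Condition (2.6) thus says that the SIMEX step attains its target, with $G$ describing its limit outside the support of $X$. Local linear fits are affine in $\beta$, and so is any extrapolation that is linear in the fitted values. The ideal choice $\hat g=(2-\beta)G$, $\hat g'=(2-\beta)G'$ meets both requirements. The bias is the deficit in a form of the inequality of Chernoff (1981), proved by the Cauchy–Schwarz argument of Cacoullos (1982).

For the third example, again take $p=q=1$ and $X$ uniform on $[-1,1]$. Let $Z\in\{0,1\}$ with $P(Z=1\mid X=x)=\pi(x)$. The function $\pi$ is smooth with values in $[1/3,2/3]$, and it equals $1/3$ near $-1$ and $2/3$ near $1$. Let $\varepsilon,U,V$ be standard normal and independent of each other and of $(X,Z)$. Put

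$$\mathcal P=\{(g,\beta)\in C^2[-1,1]\times\mathbb R:\ g'>0,\ \beta>0\}.$$

After $g$ is extended to the line, every member satisfies (C1), (C2), (C6) and (C7).

**Theorem 2.3.** *In this model, let $\hat\beta_n$ be any sequence of estimators, possibly randomized. The set of $(g,\beta)\in\mathcal P$ at which $\sqrt n(\hat\beta_n-\beta)=O_p(1)$ is meagre. In particular, it is not all of $\mathcal P$.*

A procedure that is told the true extrapolation curve is not an estimator in this sense, which is why Theorem 2.2 is stated separately. The proof shows that the information for $\beta$ vanishes on a dense set. For zero information as an obstacle to root-$n$ estimation, see Chamberlain (1986), van der Vaart (1991) and Ishwaran (1999). For related non-existence results, see Le Cam and Schwartz (1960) and Ritov and Bickel (1990).

We turn to what can be proved. As in Yu and Ruppert (2002), delete $\theta^{(1)}$, which near $\theta_0$ is a smooth function of the other entries of the unit vector $\theta$. Call the remaining parameter $\xi=(\xi_1,\xi_2)$, where $\xi_2=(\theta_2,\beta_2)$. Let $\xi_0$ be its true value and $\lambda=\min(\lambda_1,\lambda_2)$. The following lemma is deterministic and holds for any criterion $Q$, including that of WZ.

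**Lemma 2.1.** *Let $\mathcal N$ be an open ball centred at $\xi_0$ on which, in absolute value, all active coefficients exceed $a\max(\lambda_1,\lambda_2)$ and all others are below $\lambda$. Suppose that $n^{-1}Q$ is Lipschitz on $\mathcal N$ with constant $L<\lambda$. Then the local minimizers of $\mathcal L$ in $\mathcal N$ are exactly the points $(\xi_1,0)\in\mathcal N$ for which $\xi_1$ is a local minimizer of $Q(\cdot,0)$. The same holds for strict local minimizers.*

For the affine fit, define

$$A=\operatorname{Cov}(D),\qquad c_0=\frac{\operatorname{Cov}\{g(S),S\}}{\operatorname{Var}(S)},\qquad \gamma_0=(c_0\theta_0^\top,\beta_0^\top)^\top,$$

$$\psi=(D^*-ED^*)\{Y-EY-\gamma_0^\top(D^*-ED^*)\}.$$

In place of (C1)–(C7) we use two conditions.

(A1) $D$, $Y$ and $\psi$ have finite second moments, $A$ is positive definite, and $c_0\ne0$.

(A2) $\operatorname{Cov}\{D,\ g(S)-c_0S\}=0$.

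Every strictly monotone link has $c_0\neq0$. Condition (A2) holds for every design if $g$ is affine. It holds for every link if $E(D\mid S)$ is affine in $S$, because $g(S)-c_0S$ is uncorrelated with $S$. The second case includes all elliptical designs.

The oracle estimator minimizes (2.3) subject to $\theta_2=0$ and $\beta_2=0$. It is given by

$$\hat\gamma_1=\begin{pmatrix}\hat\alpha\\ \hat\beta_1\end{pmatrix}=\hat A_{11}^{-1}\hat b_1,\qquad \hat\theta_1=\operatorname{sgn}(\hat\alpha^{(1)})\frac{\hat\alpha}{\|\hat\alpha\|}. \tag{2.7}$$

**Theorem 2.4.** *Use the affine fit in (2.1), with $\|\theta\|=1$, and assume (A1) and (2.4).*

*If (A2) holds, the oracle estimator is root-$n$ consistent and, with probability tending to one, is a strict local minimizer of $\mathcal L$. Every root-$n$ consistent sequence $(\hat\theta,\hat\beta)$ of local minimizers equals it with probability tending to one, and satisfies:*

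(i) *Sparsity: $P(\hat\theta_2=0,\ \hat\beta_2=0)\to1$.*

(ii) *Asymptotic normality: with $J=\operatorname{diag}\{c_0^{-1}(I_s-\theta_{10}\theta_{10}^\top),\,I_t\}$,*

$$\sqrt n\begin{pmatrix}\hat\theta_1-\theta_{10}\\ \hat\beta_1-\beta_{10}\end{pmatrix}\xrightarrow{L}N\big(0,\ JA_{11}^{-1}\operatorname{Cov}(\psi_1)A_{11}^{-1}J^\top\big).$$

*If (A2) fails, there is a fixed neighbourhood of $(\theta_0,\beta_0)$ that, with probability tending to one, contains no local minimizer of $\mathcal L$.*

The theorem needs neither smoothness of $g$, nor a density for the index, nor normal errors. Every model in Theorem 2.3 satisfies (A1), so no estimator attains the root-$n$ rate under (A1) alone.

## 3. IMPLEMENTATION

### 3.1. Algorithm

The minimizer in Theorem 2.4 can be found without iteration.

**Step 1** Compute $\check\gamma=(\check\alpha^\top,\check\beta^\top)^\top=\hat A^{-1}\hat b$.

**Step 2** Keep the coordinates with $|\check\alpha^{(j)}|>\lambda_1\|\check\alpha\|$ and those with $|\check\beta^{(k)}|>\lambda_2$.

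**Step 3** Apply (2.7) to the kept coordinates and set the others to zero.

Under (A1) and (A2), display (A.3) of the Appendix gives $\check\gamma-\gamma_0=O_p(n^{-1/2})$. By (2.4) and $c_0\ne0$, Step 2 keeps exactly the active coordinates with probability tending to one. The output is then the oracle estimator.

### 3.2. Tuning parameters selection

Any deterministic choice satisfying (2.4) is allowed, for example $\lambda_1=\lambda_2=n^{-1/4}$. The affine fit needs no bandwidth, simulation size or extrapolation grid. We make no claim about tuning by BIC.

## 4. THE SIMULATION DESIGN

We report no new Monte Carlo results, but the design of WZ can be checked exactly. It has $g(x)=e^x$, five independent $U(0,1)$ entries in $X$, and $S=(X^{(4)}+X^{(5)})/\sqrt2$. The errors are normal, and $Z$ is a nonsingular normal vector generated separately from $X$.

By symmetry, $E(X^{(4)}\mid S)=E(X^{(5)}\mid S)=S/\sqrt2$. The other covariates are independent of $S$, so (A2) holds. All moments are finite, $A$ is positive definite and $g$ is increasing, so (A1) holds too. Theorem 2.4 therefore applies to the affine fit in this design. The dependence between $Z$ and $X$ that drives Theorems 2.1–2.3 is absent from it.

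## 5. CONCLUSION

With (C4) read as in Section 2.2, conditions (C1)–(C8) do not imply the oracle theorem of WZ. For an affine fit under (A1), the oracle property has a short proof and holds exactly when (A2) does. This result does not cover links with $c_0=0$, and it asserts nothing about efficiency or estimation of $g$. We leave open which further assumptions would give an oracle theorem for the original local linear SIMEX estimator.

## REFERENCES

Brillinger, D. R. (1983). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Wadsworth, Belmont.

Cacoullos, T. (1982). On upper and lower bounds for the variance of a function of a random variable. *The Annals of Probability*, 10:799–809.

Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association*, 92:477–489.

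Carroll, R. J. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. *Journal of the American Statistical Association*, 87:1040–1050.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32:189–218.

Chernoff, H. (1981). A note on an inequality involving the normal distribution. *The Annals of Probability*, 9:533–535.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96:1348–1360.

Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics*, 42:819–849.

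Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. *The Annals of Statistics*, 27:159–177.

Kim, Y., Choi, H. and Oh, H.-S. (2008). Smoothly clipped absolute deviation on high dimensions. *Journal of the American Statistical Association*, 103:1665–1673.

Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. *The Annals of Mathematical Statistics*, 31:140–150.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *The Annals of Statistics*, 17:1009–1052.

Liang, H., Härdle, W. and Carroll, R. J. (1999). Estimation in a semiparametric partially linear errors-in-variables model. *The Annals of Statistics*, 27:1519–1535.

Liang, H. and Li, R. (2009). Variable selection for partially linear models with measurement errors. *Journal of the American Statistical Association*, 104:234–248.

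Liang, H., Liu, X., Li, R. and Tsai, C.-L. (2010). Estimation and testing for partially linear single-index models. *The Annals of Statistics*, 38:3811–3836.

Liang, H. and Wang, N. (2005). Partially linear single-index measurement error models. *Statistica Sinica*, 15:99–116.

Lin, H., Shi, J., Tong, T. and Zhang, R. (2022). Partially linear single-index model in the presence of measurement error. *Journal of Systems Science and Complexity*, 35:2361–2380.

Ma, Y. and Li, R. (2010). Variable selection in measurement error models. *Bernoulli*, 16:274–300.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *The Annals of Statistics*, 18:925–938.

Song, W., Ayub, K. and Shi, J. (2021). Extrapolation estimation for nonparametric regression with measurement error. arXiv:2107.12586.

van der Vaart, A. W. (1991). On differentiable functionals. *The Annals of Statistics*, 19:178–204.

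Wang, Z. and Zhang, X. (n.d.). Variable selection and estimation for partially linear single-index errors-in-variables model. *REVSTAT – Statistical Journal*, advance version.

Yang, Y., Tong, T. and Li, G. (2019). SIMEX estimation for single-index model with covariate measurement error. *AStA Advances in Statistical Analysis*, 103:137–161.

Yu, Y. and Ruppert, D. (2002). Penalized spline estimation for partially linear single-index models. *Journal of the American Statistical Association*, 97:1042–1054.

## APPENDIX

### Proof of Theorem 2.1

**Proof:** Let $(S,R_1,R_2)$ be uniform on the sphere of radius $\sqrt3$ in $\mathbb R^3$. Each coordinate has variance one. Given $S$, the variables $R_1$ and $R_2$ are centred and uncorrelated. Independently, take $(\varepsilon,U^\top,V)^\top\sim N(0,I_4)$.

Put $\theta_0=(1,1)^\top/\sqrt2$, $e=(1,-1)^\top/\sqrt2$, $N=\theta_0^\top U$ and $N'=e^\top U$. Let

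$$v=E\{S-E(S\mid S+N)\}^2\in(0,1],\qquad k=3/v,$$

and define

$$X=S\theta_0+(kS+R_1)e,\qquad Z=kS+R_2,\qquad Y=S+Z+\varepsilon.$$

Thus $g(x)=x$ and $\beta_0=1$.

Every nonzero linear functional of a uniform point on this sphere is uniform on an interval, which gives (C1). Conditions (C2) and (C6) are clear. The normal density is positive, so the conditional law of $(X,Z)$ given $W^\top\theta_0=S+N$ is equivalent to its unconditional law. This gives (C7).

The model is identifiable. The known normal errors can be deconvolved, so the regression function $S+Z$ is determined. Reflecting $R_2$ changes $Z$ and fixes $X$, which determines $\beta_0$. The remaining function $X^\top\theta_0$ on the solid ellipse supporting $X$ determines $\theta_0$.

In the orthonormal basis $(\theta_0,e)$,

$$\tilde X=\begin{pmatrix}\tilde S\\ k\tilde S+R_1\end{pmatrix},\qquad \tilde W=\begin{pmatrix}0\\ k\tilde S+R_1+N'\end{pmatrix},\qquad \tilde Z=k\tilde S+R_2 .$$

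Hence $E\tilde Z^2=k^2v+1$ and $H=(0,\rho)^\top$, where $\rho=k^2v/(k^2v+1)\in(0,1)$. Also $\dot g=\kappa=\sigma^2=1$, $E\Delta_0^2=3$, $E(V^2-1)^2=2$ and $(U^{\otimes2}-I_2)\theta_0=(N^2-1,\,NN')^\top$. The four terms of (2.5) sum to

$$3\begin{pmatrix}v&kv\\ kv&1+\rho\end{pmatrix}+\begin{pmatrix}1&0\\0&1\end{pmatrix}+\begin{pmatrix}2&0\\0&1\end{pmatrix}+\begin{pmatrix}0&0\\0&3\rho^2\end{pmatrix}=\begin{pmatrix}3v+3&9\\9&5+3\rho+3\rho^2\end{pmatrix}.$$

The determinant is at most $6\cdot11-81<0$. □

### Proof of Theorem 2.2

**Proof:** Let $\varphi_\tau$ be the density of $U$. By the Cauchy–Schwarz inequality,

$$\{G(x+u)-G(x)\}^2\le u\int_0^uG'(x+y)^2\,dy .$$

Integrate against $\varphi_\tau(u)$, using $\int_{|y|}^\infty u\varphi_\tau(u)\,du=\tau^2\varphi_\tau(y)$, and then average over $x=X$. This gives

$$\delta:=\tau^2EG'(W)^2-E\{G(W)-G(X)\}^2\ge0 .$$

Equality would force $G'$ to be almost everywhere constant on each side of $x$, for almost every $x\in[-1,1]$. Two distinct such $x$ make $G$ affine, which is excluded. Thus $\delta>0$.

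We have

$$Y-T\beta-(2-\beta)G(W)=(2-\beta)\{G(X)-G(W)\}+(1-\beta)R+\varepsilon-\beta V .$$

The law of large numbers and (2.6) give, for each $\beta$,

$$n^{-1}Q(1,\beta)\xrightarrow{P}1+(1-\beta)^2-\delta(2-\beta)^2 .$$

Both sides are polynomials of degree at most two, so their derivatives converge in probability uniformly on bounded sets. The limit has derivative $2\delta>0$ at $\beta=1$. The penalty is constant on $[1/2,3/2]$ for large $n$. Hence, with probability tending to one, $\mathcal L(1,\cdot)$ is strictly increasing on a fixed interval around $1$. □

### Proof of Theorem 2.3

**Proof:** We may let the estimator see $O=(W,Z,Y)$, since $T$ can be simulated from $Z$. Independent randomization does not change the total variation distances used below. Write $\|\cdot\|_2$ for the $L^2$ norm under the parameter $\eta=(g,\beta)$.

*Step 1. If $g$ is a polynomial, then*

$$\inf_{f\text{ polynomial}}\big\|E[\varepsilon\{Z-f(X)\}\mid O]\big\|_2=0. \tag{A.1}$$

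Let $\zeta=\zeta(O)$ be the component of $E(\varepsilon Z\mid O)$ orthogonal to all the variables $E\{\varepsilon f(X)\mid O\}$. Then $E\{\zeta\varepsilon f(X)\}=0$ for all polynomials $f$, so $E(\zeta\varepsilon\mid X)=0$.

Let $\varphi$ be the standard normal density. Since $X$ and the regression function are bounded, the density of $O$ is at least $C^{-1}\varphi(w)\varphi(y)e^{-C(|w|+|y|)}$ for some $C$. Since $\zeta\in L^2$, the Cauchy–Schwarz inequality shows that $|\zeta(w,z,y)|\varphi(w)\varphi(y)e^{M(|w|+|y|)}$ is integrable for every $M$. Consequently

$$\Psi_z(x,\mu)=\iint\zeta(w,z,y)\,\varphi(w-x)\,\varphi(y-\mu)\,dw\,dy$$

is entire on $\mathbb C^2$. As $g$ is a polynomial,

$$u_z(x):=E(\zeta\varepsilon\mid X=x,Z=z)=\partial_\mu\Psi_z\big(x,\,g(x)+\beta z\big)$$

extends to an entire function of $x$.

Now $(1-\pi)u_0+\pi u_1=0$ on $[-1,1]$. Thus $2u_0+u_1$ vanishes on one interval and $u_0+2u_1$ on another. Both vanish identically, so $u_0=u_1=0$. Therefore $\|\zeta\|_2^2=E(\zeta\varepsilon Z)=0$, which proves (A.1).

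*Step 2. A distance bound.* Let $\eta$ be arbitrary, and let $\eta'$ shift the regression function by $d=d(X,Z)$, with $\|d\|_\infty\le1$. The complete-data likelihood ratio is $\Lambda=\exp(\varepsilon d-d^2/2)$, and

$$E(\Lambda-1-\varepsilon d)^2=E(e^{d^2}-1-d^2)\le\|d\|_\infty^4 .$$

The likelihood ratio of $O$ is $E(\Lambda\mid O)$. Put $\chi=\|E(\Lambda\mid O)-1\|_2$. The chi-square divergence for $n$ observations is $(1+\chi^2)^n-1$, so

$$\operatorname{TV}(P_\eta^n,P_{\eta'}^n)\le\tfrac12\big(e^{n\chi^2}-1\big)^{1/2},\qquad \chi\le\|E(\varepsilon d\mid O)\|_2+\|d\|_\infty^2. \tag{A.2}$$

*Step 3. Category.* The set in the theorem lies in the union over $m\in\mathbb N$ of

$$F_m=\big\{\eta\in\mathcal P:\ P_\eta(\sqrt n\,|\hat\beta_n-\beta|>m)\le1/4\text{ for all }n\ge m\big\}.$$

Each $F_m$ is closed in $\mathcal P$, by (A.2) at fixed $n$ and Fatou's lemma. Suppose that $F_m$ has an interior point $\eta=(g,\beta)$. Polynomials are dense in $C^2[-1,1]$, so we may take $g$ to be a polynomial. Choose $f$ making the norm in (A.1) at most $1/(6m)$, and put

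$$\eta_n=\big(g-3mn^{-1/2}f,\ \beta+3mn^{-1/2}\big).$$

For large $n$ we have $\eta_n\in F_m$. The event $\{\sqrt n|\hat\beta_n-\beta|\le m\}$ then has probability at least $3/4$ under $\eta$ and at most $1/4$ under $\eta_n$. So the total variation distance is at least $1/2$.

On the other hand, (A.2) gives $n\chi^2\le1/4+o(1)$. The distance is therefore at most $\frac12(e^{1/4}-1)^{1/2}+o(1)$, which is eventually below $1/2$. This contradiction shows that each $F_m$ is nowhere dense. Since $\mathcal P$ is a nonempty open subset of a Banach space, Baire's theorem gives the last assertion. □

### Proof of Lemma 2.1

**Proof:** On $\mathcal N$ the penalty is a constant plus $n\lambda_1\|\theta_2\|_1+n\lambda_2\|\beta_2\|_1$. For $\xi\in\mathcal N$ and $0\le u<1$, the point $(\xi_1,u\xi_2)$ lies in $\mathcal N$, and

$$\mathcal L(\xi_1,\xi_2)-\mathcal L(\xi_1,u\xi_2)\ge n(1-u)(\lambda-L)\|\xi_2\|.$$

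Taking $u$ close to $1$ shows that no point with $\xi_2\neq0$ is a local minimizer. Taking $u=0$ shows that $\mathcal L(\xi_1,\xi_2)>\mathcal L(\xi_1,0)$ whenever $\xi_2\ne0$. Finally, $\mathcal L(\cdot,0)$ and $Q(\cdot,0)$ differ by a constant. □

### Proof of Theorem 2.4

**Proof:** Put $r=\operatorname{Cov}\{D,g(S)-c_0S\}$ and $\hat r=\hat b-\hat A\gamma_0$. Since $Y-\gamma_0^\top D=g(S)-c_0S+\varepsilon$, we have $E\psi=r-\Sigma_e\gamma_0$. Also $\hat r=\bar\psi+\Sigma_e\gamma_0+O_p(n^{-1})$, where $\bar\psi$ is the sample mean of $\psi$ and the remainder is a product of two centred sample means. Hence

$$\hat A\xrightarrow{P}A,\qquad \sqrt n(\hat r-r)\xrightarrow{L}N\{0,\operatorname{Cov}(\psi)\}. \tag{A.3}$$

Statements below about the sample hold with probability tending to one.

By (2.3), $n^{-1}Q(\xi)$ differs by a constant from $\Phi(\xi,\hat A,\hat r)$, where

$$\Phi(\xi,B,y)=\min_c\big\{(\gamma-\gamma_0)^\top B(\gamma-\gamma_0)-2y^\top(\gamma-\gamma_0)\big\},\qquad\gamma=(c\theta^\top,\beta^\top)^\top.$$

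For positive definite $B$, both $\Phi$ and the minimizing $c$ are smooth in $(\xi,B,y)$. At $(\xi_0,A,r)$ the minimizing $c$ is $c_0\ne0$, because $(\theta_0^\top,0)\,r=\operatorname{Cov}\{S,g(S)-c_0S\}=0$.

The map $(c,\xi)\mapsto\gamma$ is a local diffeomorphism wherever $c\ne0$, and the derivative in $c$ vanishes at the minimizing $c$. So, near $(\xi_0,A,r)$ and with $\gamma$ evaluated at that $c$,

$$\nabla_\xi\Phi(\xi,B,y)=0\iff B(\gamma-\gamma_0)=y. \tag{A.4}$$

The same equivalence holds in the submodel $\xi_2=0$, with all quantities restricted to the active coordinates.

*Suppose that (A2) holds, so $r=0$.* Then $\hat\gamma_1-\gamma_{10}=\hat A_{11}^{-1}\hat r_1$. The normalization in (2.7) has derivative $J$ at $\gamma_{10}$. By (A.3) and the delta method, the oracle estimator has the limit law in (ii). It is a strict minimizer of $Q(\cdot,0)$, since $\hat A_{11}$ is positive definite. By (A.4), it is the only critical point of $Q(\cdot,0)$ in a fixed neighbourhood of the true value.

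It remains to check the hypotheses of Lemma 2.1. Let $\mathcal N$ have radius $\delta_n=(\lambda/\sqrt n)^{1/2}$, so that $\sqrt n\,\delta_n\to\infty$ and $\delta_n/\lambda\to0$. The conditions on the sizes of the coefficients hold for large $n$.

For every positive definite $B$ we have $\Phi(\xi,B,0)\ge0=\Phi(\xi_0,B,0)$, so $\nabla_\xi\Phi(\xi_0,B,0)=0$. Smoothness of $\Phi$ near $(\xi_0,A,0)$ then gives a constant $C$ such that

$$\sup_{\xi\in\mathcal N}\|\nabla_\xi\Phi(\xi,\hat A,\hat r)\|\le C(\delta_n+\|\hat r\|)=o_p(\lambda).$$

The lemma applies. Every root-$n$ consistent sequence, including the oracle estimator, lies in $\mathcal N$. So the oracle estimator is the only local minimizer of $\mathcal L$ in $\mathcal N$, and it is strict. This proves the first part of the theorem, including (i) and (ii).

*Suppose that (A2) fails, so $r\ne0$.* At $(\xi_0,A,r)$ we have $\gamma=\gamma_0$, so (A.4) gives $\nabla_\xi\Phi(\xi_0,A,r)\neq0$. By (A.3) and continuity, $\|\nabla_\xi(n^{-1}Q)\|$ is bounded below by a positive constant on a fixed neighbourhood of $\xi_0$. There the penalty divided by $n$ has Lipschitz constant $O(\lambda_1+\lambda_2)=o(1)$. From any point of this neighbourhood, a small step in the direction $-\nabla_\xi Q$ therefore lowers $\mathcal L$. □
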